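# The Memory Complexity of Pure Dynamic Programming for Tree-Like Weighted Set Cover

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guo and Niedermeier solved Tree-like Weighted Set Cover with $m$ subsets of size at most $k$ by dynamic programming, and remarked that $O(2^k)$ memory suffices to find the optimal weight. We determine how much memory the problem requires of *pure* dynamic programs, that is, straight-line programs of min and $+$ operations on the weights. For every fixed $\gamma$, every function $f$, all large $k$, and all sufficiently large $m$, programs of length $f(k)m^\gamma$ need $\Omega(2^k(\log m)/k)$ registers. The bound is unconditional and allows arbitrary recomputation. It is also tight: for every fixed $\varepsilon>0$, we give programs of length $O(3^km^{1+\varepsilon})$ with $O(2^k(1+(\log m)/k))$ registers. Thus, in this model, $O(2^k)$ memory is impossible in fixed-parameter time, while the usual stack of $\log m$ tables is too large by a factor of order $k$. Both results extend to weighted Multicut in Trees.

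**Keywords:** (Weighted) Set Cover, Multicut in Trees, pure dynamic programming, time-space tradeoffs, fixed-parameter tractability.

## 1 Introduction

Dynamic programming on trees is often limited by memory before it is limited by time. Two quantities matter: the size of a table, and the number of tables kept at once. This paper is about the second.

We study Tree-like Weighted Set Cover (TWSC), which Guo and Niedermeier [10] introduced partly as a tool for saving memory in tree decomposition based algorithms [4]. For $m$ subsets of size at most $k$, their algorithm performs $O(3^km)$ min and $+$ operations on tables with $O(2^k)$ entries. They state that memory $O(2^k)$ suffices if only the optimal weight is wanted, since used tables can be discarded [10, Section 3.1]. However, the table of one child has to wait while the other child is processed. On balanced trees this leads to memory of order $2^k\log m$. Can a different recurrence, or recomputation, remove the factor $\log m$?

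We answer this for *pure dynamic programs*, which apply a fixed sequence of min and $+$ operations to the weights. The sequence may depend on the set system in any way. In particular, it need not follow the tree or work with tables. Logarithms are to base 2.

Our main result (Theorem 8) is a time-memory tradeoff. For $k\ge45$ and $m\ge2^{5k}$, we construct an instance on which, for every integer $7\le p\le(k-5)/2$, a pure dynamic program with at most

$$2^{k-p-17}\cdot\frac{\log m}{k}$$

registers needs at least $m^{p/40}$ operations. Hence fixed-parameter time requires the space of $\Omega((\log m)/k)$ full tables. The division by $k$ is necessary: $O(1+(\log m)/k)$ tables suffice for $O(3^km^{1+\varepsilon})$ operations (Theorem 11). As an application, we obtain the same bounds for Multicut in Trees, where $k$ limits the number of paths through a node or an edge.

Aspvall, Telle, and Proskurowski [2] showed that, when every table is computed once, the number of tables needed is within a factor of about two of the pathwidth of the tree. Chen et al. [6] bounded the table size of single-pass algorithms from below. Neither result covers recomputation, which is known to save memory in related settings [5,7]. Pure dynamic programs are the tropical circuits of [12,13]. Korhonen [15] and Kluk and Nederlof [14] proved lower bounds on their size in terms of width parameters, and Hrubeš and Yehudayoff [11] used trees to separate monotone circuits from monotone branching programs. The closest lower bound on registers that we know is due to Arvind, Joglekar, and Srinivasan [1] and concerns a constant number of registers. We are not aware of an earlier bound that forces an unbounded number of full tables when recomputation is allowed.

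Our proofs borrow several ideas. The exchange of subderivations goes back to Jerrum and Snir [12]. As in [1], each level of a recursive instance claims part of the memory. The use of long grids and the recursive subdivision of time follow the resolution tradeoffs of Beame, Beck, and Impagliazzo [3]. Our algorithm uses the pigeonhole step of the cap set bound [9]: one of three parts is at most a third of the whole.

## 2 Preliminaries and Basic Facts

### 2.1 Tree-Like Weighted Set Cover

A collection of subsets, possibly with repetitions, is *tree-like* if its members can be made the nodes of a tree so that the nodes containing any given element are connected.

**Input:** A tree-like collection of $m\ge2$ subsets with union $S$, each of size at most $k$ and with a positive real weight.
**Task:** Compute the least total weight of a subcollection with union $S$.

We recall the algorithm of [10] in a convenient form. Root the tree. Replace each node $c$ with $l\ge1$ children by a binary tree of $l$ inner copies of $c$, below which hang the children and one leaf copy of $c$. The new tree is tree-like and has $m$ leaves, and each inner node has two children. Only leaves may be chosen for the cover.

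Let $U(v)$ be the union of the sets in the subtree of $v$. For $x\subseteq v$, let $D_v(x)$ be the least weight of a set of leaves of this subtree that covers $x\cup(U(v)\setminus v)$. At a leaf, this is $0$ for $x=\emptyset$ and $w(v)$ otherwise. For a child $u$ of $v$ and $y\subseteq v$, put $\widetilde D_u(y):=D_u(y\cup(u\setminus v))$ if $y\subseteq u$, and $\widetilde D_u(y):=\infty$ otherwise. If $v$ has children $u,u'$, then

$$D_v(x)=\min_{y\subseteq x}\ \bigl(\widetilde D_u(x\setminus y)+\widetilde D_{u'}(y)\bigr).\tag{1}$$

Indeed, an element outside $v$ occurs in at most one of the two subtrees, and an element of $v$ occurs in the subtree of $u$ only if it lies in $u$. The answer is $D_r(r)$ for the root $r$. Processing the child with more leaves first takes $O(3^km)$ operations and $O(\log m)$ tables. We call this the *standard algorithm*.

### 2.2 Pure Dynamic Programs

Fix an instance without its weights. It has *items* (subsets, or later tree edges) and a family of feasible sets of items. Let $\mathrm{opt}(w)$ be the least weight of a feasible set.

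**Definition 1.** *A* pure dynamic program *for the instance is a sequence of instructions $R\leftarrow\min(a,b)$ or $R\leftarrow a+b$. Here $R$ is a register, and each operand is an item weight, a constant in $[0,\infty]$, or a register written earlier. The last instruction must yield $\mathrm{opt}(w)$ for all positive real weights $w$. The* length *$N$ is the number of instructions, and the* memory *$M$ is the number of registers.*

The weights are read-only and may be read repeatedly. There is no charge for storing the input or the program. We number the instructions $1,\dots,N$ and also call these numbers *times*. Let $\mathrm{Mem}(t)$ be the set of instructions whose results are in the registers just after time $t$. Thus $|\mathrm{Mem}(t)|\le M$.

A *derivation* is a tree obtained by unfolding the program from its last instruction, keeping both operands of each addition and one operand of each minimum. Its value is the sum of its leaves. The output of the program is the least value of a derivation.

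### 2.3 Instances That Encode a Graph

For a vertex $v$ of a graph $G=(V,E)$, let $\delta(v)$ be the set of incident edges. The *description* of an orientation of $G$ is the set of pairs $(v,A_v)$ for $v\in V$, where $A_v\subseteq\delta(v)$ consists of the edges directed into $v$.

**Definition 2.** *An instance* encodes *$G$ if some items carry distinct labels $(v,A)$ and, for some positive weights $w_0$, the label sets of the optimal solutions are exactly the descriptions of the orientations of $G$.*

**Lemma 1.** *Consider a pure dynamic program for an instance that encodes $G$. For each orientation, one can choose a derivation whose labelled leaves list its description without repetition, so that the following holds for every instruction $g$ in a chosen derivation.*

1. *The set $V_g$ of vertices in the labels below $g$ is the same for all occurrences of $g$ in chosen derivations.*
2. *All orientations whose derivations contain $g$ agree on the edges between $V_g$ and $V\setminus V_g$.*

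**PROOF.** The value of a derivation has the form $\langle a,w\rangle+\eta$ with an integer vector $a$, and it is at least $\mathrm{opt}(w)$ for all positive $w$. Suppose that equality holds at a positive $w_1$. Moving slightly from $w_1$ in any direction $u$ gives $\langle a,u\rangle\ge\min_F\langle\chi_F,u\rangle$, where $\chi_F$ ranges over the incidence vectors of the optimal solutions for $w_1$. So $a$ lies in their convex hull. Being integral, it equals one of them, and then $\eta=0$.

Given an orientation, take a solution $F$ that is optimal for $w_0$ and has its description as label set. Slightly decrease the weights in $F$ and increase all others, so that $F$ is the unique optimum. Choose an optimal derivation for these weights. It has $a=\chi_F$ and $\eta=0$, so it is also optimal for $w_0$.

In a derivation optimal for $w_0$, every subderivation is optimal for its instruction. Replacing one subderivation at $g$ by another from a chosen derivation therefore preserves optimality. By the first paragraph, the labelled leaves of the result again list the description of an orientation. Each vertex occurs in it exactly once, which gives (1). Each edge enters exactly one of its ends, which gives (2). □

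## 3 Lower Bound for Tree-Like Weighted Set Cover

Our instances have $h$ levels. Each level is a long grid with many copies of the next level attached. While a program works inside an attached copy, it can reserve registers for the grid or forget most of what it knows about the grid. We show that the first choice reduces the memory available further down, and that the second multiplies the length.

Throughout, $\kappa\ge40$ and $7\le p\le\kappa/2$ are integers, and

$$d:=2^\kappa,\qquad q:=2^p,\qquad \mu:=\frac{d}{64q},\qquad b:=\kappa^2d,\qquad \theta:=(8q^\kappa)^{1/\mu}.$$

Then $2b<3^\kappa$. Also $e^{-\mu/2}\le1/(8q^\kappa)$, because $\mu/2\ge2^{\kappa/2-7}\ge\kappa^2/2+3$.

### 3.1 The Hard Instances

A *spine* is a grid with $\kappa$ rows, called *tracks*, and $3d\cdot9^\kappa$ columns. Edges inside a column are *rungs*. We divide the spine into $9^\kappa$ *blocks* $B_1,B_2,\dots$ of $3d$ consecutive columns, and order its vertices column by column, from top to bottom.

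Let $G_0$ be the empty graph. The graph $G_i$ consists of a *top spine* and, for each of its blocks, a copy of $G_{i-1}$, the *child* of that block. For $i\ge2$, a *link* edge joins the last vertex of the block to the first vertex of the child's top spine. The graph $G_h$ is connected, has maximum degree four, and satisfies

$$37\,|V(G_h)|\le37\cdot3d\kappa\cdot2\cdot9^{\kappa h}\le2^{5\kappa h}.\tag{2}$$

Let $T_h$ be the tree on $V(G_h)$ formed by the links and by a path through the vertices of each spine in their order. The *route* of an edge of $G_h$ is the path in $T_h$ between its ends. A vertex lies on at most $\kappa+4$ routes: those of $\kappa+1$ track edges, two rungs, and one link.

**Lemma 2.** *Some TWSC instance with at most $2^{5\kappa h}$ subsets, each of size at most $\kappa+5$, encodes $G_h$.*

**PROOF.** Let $S$ consist of the vertices and edges of $G_h$. At each node $v$ of $T_h$, place the set containing $v$ and all edges whose routes contain $v$. Give it weight $|S|+1$. For each $A\subseteq\delta(v)$, attach to it a leaf $\{v\}\cup A$ with label $(v,A)$ and weight $1+|A|$.

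The collection is tree-like and has at most $17|V(G_h)|$ members. Every cover has weight at least $|S|$, with equality exactly for the partitions of $S$ into labelled sets. These correspond to the orientations. □

Now fix a program for any instance that encodes $G_h$, and choose derivations by Lemma 1. We orient $G_h$ using independent uniform *bits*. Every rung and every link is directed by a bit of its own. Each spine has further bits $\xi_1,\dots,\xi_{9^\kappa+\kappa-1}$, and the *window* of its block $B_a$ is $\{\xi_a,\dots,\xi_{a+\kappa-1}\}$. An edge of track $r$ with left end in $B_a$ is directed by the bit $\xi_j$ of this window with $j\equiv r\pmod\kappa$. Consecutive blocks thus use the same bit on all tracks but one.

Each assignment $\sigma$ of the bits gives an orientation, and hence a derivation. By Lemma 1, all assignments whose derivations contain $g$ agree on the bits directing the edges between $V_g$ and its complement. We call this partial assignment the *pattern* of $g$, and say that $g$ *fixes* these bits. An instruction that occurs for no assignment has the empty pattern.

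For a given $\sigma$ and a block $B$, let $\tau(B)$ be the earliest instruction $g$ in the derivation of $\sigma$ with $|V_g\cap B|\ge|B|/3$. An instruction is *active at time $s$* if it lies both in this derivation and in $\mathrm{Mem}(s)$.

**Lemma 3.** *If $\tau(B)\le s\le\tau(B')$, then some $g$ active at time $s$ satisfies*

$$|V_g\cap B|\ge|B|/3\quad\text{and}\quad|V_g\cap B'|<2|B'|/3.$$

*If, moreover, $B$ and $B'$ are equal or consecutive blocks of a spine, then $g$ fixes the whole window of one of them, or at least $d$ of their rung bits.*

**PROOF.** Follow the derivation from $\tau(B)$ towards the root, and let $g$ be the last instruction that is at most $s$. Either its result is read after time $s$, or $g=s=N$. So $g$ is active. It satisfies the first inequality. Each of its operands in the derivation is a leaf or precedes $\tau(B')$, and so accounts for less than a third of $B'$. This gives the second inequality.

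For the last claim, suppose that $V_g$ cuts fewer than $d$ rungs of $B\cup B'$. Since $V_g$ meets at least $d$ columns of $B$, it contains a whole column. Likewise, it misses a whole column of $B'$. Every track has a cut edge between these two columns. The bits of these $\kappa$ edges form the window of $B$ or of $B'$. □

### 3.2 Light and Heavy Times

A *unit* is a block together with its child and link. Its bits are the window and rung bits of the block, the link bit, and all bits of the child. A bit belongs to at most $\kappa$ units of a given spine.

For $1\le i\le h$ and $\kappa\le j\le2\kappa$, a *segment of type $(i,j)$* consists of $3^j$ consecutive units on the top spine of a copy of $G_i$. By the blocks, windows, children, and bits of a segment we mean those of its units. When we say that a child *contains* a block, we include blocks at every depth.

A *context* for a segment $X$ is an assignment $\alpha$ of all bits of $G_h$ that are not bits of $X$. Let $\nu_\alpha(t)$ count the instructions in $\mathrm{Mem}(t)$ whose patterns are compatible with $\alpha$. This is the memory that is still of use to $X$.

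Fix $X$ and $\alpha$. For a child $H$ of $X$, let $Y_H$ be the set of bits of $X$ that are not bits of $H$. Call a time $t$ *light* if there are a child $H$ and an assignment $\rho$ of fewer than $4\mu$ bits of $Y_H$ with the following property:

> With at most $\mu$ exceptions, every instruction in $\mathrm{Mem}(t)$ compatible with $\alpha$ has a pattern whose restriction to $Y_H$ is contained in $\rho$.

Otherwise, $t$ is *heavy*. This classification does not depend on the values of the bits of $X$.

**Lemma 4.** *Let $t$ be heavy, let $H$ be any child of $X$, and let $\alpha'$ extend $\alpha$ by uniformly random values on $Y_H$. Then*

$$\mathbb E\bigl[\theta^{\nu_{\alpha'}(t)}\bigr]\le\frac{\theta^{\nu_\alpha(t)}}{4q^\kappa}.$$

**PROOF.** Draw the bits one at a time. As long as possible, pick an instruction of $\mathrm{Mem}(t)$ that is compatible with $\alpha$ and the values drawn so far and that fixes an undrawn bit of $Y_H$. Draw this bit. With conditional probability $1/2$ the step *succeeds*, meaning that the chosen instruction becomes incompatible.

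Suppose that the process stops after fewer than $4\mu$ steps. Then more than $\mu$ instructions have become incompatible, since otherwise the drawn values would show that $t$ is light. So $\nu_{\alpha'}(t)\ge\nu_\alpha(t)-\mu$ is possible only if there are at least $4\mu$ steps and at most $\mu$ of the first $4\mu$ succeed. By Hoeffding's inequality, this has probability at most $e^{-\mu/2}$. The expectation is therefore at most $(\theta^{-\mu}+e^{-\mu/2})\,\theta^{\nu_\alpha(t)}$. □

Now let $j>\kappa$. The first and last thirds of $X$ are segments of type $(i,j-1)$. More than $2\kappa$ units separate them, so they have no common bit and no window meets both. An *alarm* is an assignment of $\kappa$ bits of $X$ that all avoid the first third or all avoid the last third. An assignment $\sigma$ *triggers* the alarm if it extends it.

**Lemma 5.** *For every light time $s$ there is a list of at most $5\mu$ alarms such that every $\sigma$ that extends $\alpha$ and triggers none of them satisfies one of the following.*

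1. *All blocks of $X$ have $\tau<s$, and at most $b$ children contain a block with $\tau\ge s$.*
2. *All blocks of $X$ have $\tau>s$, and at most $b$ children contain a block with $\tau\le s$.*

**PROOF.** Let $H$ and $\rho$ show that $s$ is light. If an exceptional instruction fixes a window of $X$ or at least $2\kappa$ bits of $X$, then its pattern contains an alarm. Put one such alarm on the list for each of these instructions. Also add the restriction of $\rho$ to each window of $X$ contained in its domain. Windows have distinct first bits, so this adds fewer than $4\mu$ alarms.

Suppose that $\sigma$ triggers no listed alarm. The patterns of the instructions active at time $s$ agree with $\sigma$. Hence none of them fixes a window of $X$. Each fixes fewer than $\max\{2\kappa,4\mu\}\le d$ bits of $Y_H$, and together they fix at most $(2\kappa+4)\mu$ bits of $Y_H$.

By Lemma 3, no equal or consecutive blocks $B,B'$ of $X$ satisfy $\tau(B)\le s\le\tau(B')$. So the times of all blocks of $X$ lie strictly on one side of $s$.

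Consider a child other than $H$ containing a block whose time does not lie strictly on that side. By Lemma 3, there is an active $g$ such that $V_g$ contains some but not all vertices of this child's unit. The unit is connected, so $g$ fixes one of its bits, and this bit lies in $Y_H$. Counting $H$ as well, there are at most $1+\kappa(2\kappa+4)\mu\le b$ such children. □

### 3.3 The Tradeoff

For a given $\sigma$, say that a segment $X$ *fits into* an interval $J$ of times if

- every block of $X$ has its time $\tau$ in $J$,
- at most $b$ children contain a block with time before $J$, and
- at most $b$ children contain a block with time after $J$.

We measure the resources available during $J$ by

$$\Phi_\alpha(J):=|J|\sum_{t\in J}\theta^{\nu_\alpha(t)}.$$

Extending $\alpha$ cannot increase this quantity.

**Lemma 6.** *For every segment $X$ of type $(i,j)$, every context $\alpha$ for $X$, and every interval $J$,*

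$$\Pr[X\text{ fits into }J\mid\alpha]\le\beta_{i,j}\,\Phi_\alpha(J),\qquad\text{where }\ \beta_{i,j}:=3^\kappa q^{\kappa-j}(3/q)^{(i-1)\kappa}.$$

**PROOF.** We use lexicographic induction on $(i,j,|J|)$. No segment fits into the empty interval.

Suppose that $X$ fits into a nonempty interval $J'$. Among its first $3^\kappa>2b$ children, some child $H$ contains only blocks with times in $J'$. For a fixed $H$ and a fixed extension $\alpha'$ of $\alpha$ to $Y_H$, this has probability at most $(3/q)^{(i-1)\kappa}\Phi_{\alpha'}(J')$. For $i=1$, that bound is at least one. For $i>1$, it follows by induction, because $H$ is then a segment of type $(i-1,2\kappa)$ that fits into $J'$. A union bound gives

$$\Pr[X\text{ fits into }J'\mid\alpha]\le\beta_{i,\kappa}\max_H\mathbb E\bigl[\Phi_{\alpha'}(J')\bigr].\tag{3}$$

This settles the case $j=\kappa$.

Let $j>\kappa$, and write $\beta=\beta_{i,j}$ and $\Phi=\Phi_\alpha(J)$. Let $t_0$ be a median of $J$. Remove from $J$ its last light time at or before $t_0$ and its first light time at or after $t_0$, where these exist. What remains is an interval $J_0$ of heavy times around $t_0$ and two outer intervals $J_1,J_2$ of size at most $|J|/2$. Any of the three may be empty.

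Lemma 5 supplies at most $10\mu$ alarms for the removed times. If $X$ fits into $J$ and none of them is triggered, then $X$ fits into $J_0$, $J_1$, or $J_2$. Indeed, the times of its blocks all lie in one of these intervals. Each end of that interval is an end of $J$ or is next to a removed time, and in either case at most $b$ children reach beyond it. We bound the probabilities of three cases.

*Case 1: $X$ fits into $J_1$ or $J_2$.* By induction on $|J|$, the probability is at most

$$\beta\bigl(\Phi_\alpha(J_1)+\Phi_\alpha(J_2)\bigr)\le\beta\Phi/2.$$

*Case 2: $X$ fits into $J_0$.* By (3) and Lemma 4, the probability is at most

$$\beta_{i,\kappa}\Phi/(4q^\kappa)\le\beta\Phi/4.$$

*Case 3: $X$ fits into $J$ and a listed alarm is triggered.* Fix the alarm, and let $X'$ be an outer third that it avoids. Then $X'$ also fits into $J$. First draw the bits of $X$ outside $X'$. They trigger the alarm with probability $1/d$. Whatever their values, the induction hypothesis says that $X'$ fits into $J$ with conditional probability at most $\beta_{i,j-1}\Phi=q\beta\Phi$. Summing over the alarms gives at most

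$$10\mu q\beta\Phi/d\le\beta\Phi/4.$$

The three bounds add up to $\beta\Phi$. □

**Proposition 7.** *A pure dynamic program for an instance that encodes $G_h$ has memory $M>2^{\kappa-p-8}h$ or length $N\ge2^{p\kappa h/4}$.*

**PROOF.** The segment $G_h$ always fits into $\{1,\dots,N\}$. So Lemma 6 gives $1\le(3/q)^{h\kappa}N^2\theta^M$. If $M\le2^{\kappa-p-8}h=\mu h/4$, then $\theta^M\le(8q^\kappa)^{h/4}$. Since $p\ge7$, we obtain

$$2\log N\ge h\kappa(p-\log3)-h(p\kappa+3)/4\ge p\kappa h/2.\qquad\square$$

**Theorem 8.** *Let $k\ge45$ and $m\ge2^{5k}$. There is a TWSC instance with at most $m$ subsets, each of size at most $k$, such that the following holds for every integer $7\le p\le(k-5)/2$. Every pure dynamic program for the instance with memory at most $2^{k-p-17}(\log m)/k$ has length at least $m^{p/40}$.*

**PROOF.** Put $\kappa=k-5$ and $h=\lfloor(\log m)/(5\kappa)\rfloor$. Then $h\ge(\log m)/(10\kappa)$, so the memory is at most $2^{\kappa-p-8}h$. Apply Proposition 7 to the instance of Lemma 2. □

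## 4 A Matching Algorithm

Each term of (1) splits $v$ into the three parts $y$, $x\setminus y$, and $v\setminus x$. One of them has at most $k/3$ elements, and by the binary entropy bound $v$ has at most $2^{0.92k}$ such subsets. We can therefore store the corresponding entries for exponentially many nodes in the space of one table. Once these entries are known, the two children of a node can be treated separately.

### 4.1 Reaching the Lower Bound

Fix $\varepsilon>0$ and an integer $s\ge4/\varepsilon$. Put

$$\lambda:=\bigl\lfloor\min\{2^{k/13},m\}^{1/s}\bigr\rfloor,\qquad L:=\lambda^s.$$

We may assume that $\lambda\ge2$ and $1+\lambda\log L\le\lambda^2$. Otherwise $k$ or $m$ is bounded in terms of $\varepsilon$, and the standard algorithm already meets the bounds of Theorem 11.

We describe a recursive procedure that computes the table of an inner node $v_0$ with $m_0$ leaves below it. An inner node of its subtree is *big* if it has more than $m_0/L$ leaves below it. A big node is a *tip* if it has no big child, and a *fork* if it has two. There are fewer than $L$ tips, and hence fewer than $L$ forks. Whenever we need the table of a non-big child of a big node, we compute it afresh, by a recursive call unless it is a leaf.

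The *digest* of a fork $v$ with children $u,u'$ consists of

- the entries $\widetilde D_u(y)$ and $\widetilde D_{u'}(y)$ with $|y|\le k/3$, and
- the entries $D_v(x)$ with $|v\setminus x|\le k/3$.

All digests together occupy at most $3L\cdot2^{0.92k}\le3\cdot2^k$ registers.

For each big node $v$, define a table $Z_v$. At a tip, $Z_v:=D_v$. At a fork, $Z_v$ agrees with $D_v$ on the entries in the digest and is $\infty$ elsewhere. At any other big node, all its entries are $\infty$.

For a big child $u$ of $v$ with sibling $u'$, define a map from tables at $u$ to tables at $v$ by

$$(\Lambda_uF)(x):=\min_y\ \bigl(\widetilde F(x\setminus y)+\widetilde D_{u'}(y)\bigr).$$

Here $\widetilde F$ is formed from $F$ as in Section 2.1. The set $y$ ranges over all subsets of $x$ if $v$ is not a fork, and over those of size at most $k/3$ if it is. Each $\Lambda_u$ commutes with entrywise minima.

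**Lemma 9.** *For every big node $v$, the table $D_v$ is the entrywise minimum of $Z_v$ and the tables $\Lambda_uD_u$ for the big children $u$ of $v$.*

**PROOF.** Only forks need an argument. None of these tables has an entry below that of $D_v$. Consider a minimizing term in (1). If $|v\setminus x|\le k/3$, then $Z_v$ supplies its value. Otherwise $|y|\le k/3$ or $|x\setminus y|\le k/3$, and the term appears in $\Lambda_uD_u$ or in $\Lambda_{u'}D_{u'}$. □

A *visit* to a big node consists of $O(3^k)$ instructions and at most one computation of the table of each non-big child. If the digest of $v$ is stored, or $v$ is not a fork, then one visit suffices to form $Z_v$ and to apply the maps of its big children.

**Lemma 10.** *Let the subtree of a big node $u$ contain at most $\lambda^i$ tips, and let the digests of all its forks be stored. Then $D_u$ can be computed with at most $\lambda$ visits to each big node of this subtree, using $O(i+1)$ tables outside the recursive calls.*

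**PROOF.** For $i=0$ the big nodes form a path, and we walk up this path once. For $i>0$, call a big node in the subtree of $u$ *high* if its own subtree contains more than $\lambda^{i-1}$ tips. If there is none, we apply induction. Otherwise the high nodes form a tree with root $u$ and fewer than $\lambda$ leaves.

From each of these leaves, walk up to $u$, carrying one table whose entries are initially $\infty$. On moving from a node to its parent, apply that node's map $\Lambda$. When a high node $v$ is met for the first time over all walks, replace the carried table by its minimum with $Z_v$ and with $\Lambda_{u'}D_{u'}$ for each big child $u'$ that is not high. Each such $D_{u'}$ is computed once, by induction.

Accumulate the minimum of the tables arriving at $u$. By Lemma 9, and because the maps commute with minima, the result is $D_u$. Each high node is visited at most once per walk, and we hold $O(1)$ tables in addition to those of the induction. □

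**Theorem 11.** *For every fixed $\varepsilon>0$, every TWSC instance with $m$ subsets of size at most $k$ has a pure dynamic program of length $O(3^km^{1+\varepsilon})$ and memory $O(2^k(1+(\log m)/k))$.*

**PROOF.** We complete the procedure for $v_0$. Split the big nodes into paths by joining each big node that is not a tip to a big child with the most tips in its subtree. Process every path after all paths that hang from it.

To process a path, walk up from its tip and evaluate (1) at each node. At a fork, obtain the table of the child off the path from Lemma 10 with $i=s$. The digests needed for this are already stored. Then store the digest of the fork. The last path yields $D_{v_0}$.

A child off the path has at most half the tips of its parent. So each big node takes part in at most $\log L$ of these applications of Lemma 10, and is visited at most $1+\lambda\log L\le\lambda^2$ times.

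Calls of the procedure are nested to depth at most $\Delta:=\lceil\log m/\log L\rceil$. Hence each node of the whole tree is handled at most

$$\lambda^{2\Delta}\le\lambda^2m^{2/s}\le m^{4/s}\le m^\varepsilon$$

times, at a cost of $O(3^k)$ each. Every pending call holds $O(s2^k)$ registers. Finally, $\log L\ge\frac12\min\{k/13,\log m\}$, so $\Delta=O(1+(\log m)/k)$. □

**Corollary 12.** *Fix $\gamma>1$. For $m\ge2^k$, TWSC has pure dynamic programs of length $O(3^km^\gamma)$ and memory $O(2^k(\log m)/k)$. Conversely, for every function $f$, every $k\ge80\gamma+7$, and all sufficiently large $m$, pure dynamic programs of length $f(k)m^\gamma$ need memory $\Omega(2^k(\log m)/k)$ in the worst case. The hidden constants depend only on $\gamma$.*

**PROOF.** Apply Theorem 11 with $\varepsilon=\gamma-1$, and Theorem 8 with $p=\lfloor40\gamma\rfloor+1$. □

### 4.2 Using Less Memory

The known technique of grouping assignments at balanced separators [7] adapts to TWSC as follows.

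**Proposition 13.** *For every integer $1\le p\le k$, TWSC has pure dynamic programs of length $3^km^{O(p)}$ and memory $O(2^{k-p}\log m)$.*

**PROOF.** Divide each table into $2^p$ slices of at most $2^{k-p}$ entries. Consider a connected piece of the tree. For each node directly below the piece, suppose that one slice of values is given and that all other entries are treated as $\infty$. We compute the values that (1) yields on a requested slice of the top node.

A single node takes $O(3^k)$ instructions. A larger piece has an edge that splits it into two parts, each with at most three quarters of its nodes. For each slice at the top of the lower part, evaluate the lower part and then the upper part. Accumulate the minimum of the results. This is correct because (1) commutes with minima in each argument.

The recursion has depth $O(\log m)$. Each call makes $2^{p+1}$ subcalls and holds $O(1)$ slices of its own. □

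For large $k$ and $k\le Q\le2^{k/2}$, Theorem 8 and Proposition 13 thus determine the cost of using only $2^k(\log m)/(kQ)$ registers: the best possible exponent of $m$ is $\Theta(\log Q)$.

## 5 Application to Multicut in Trees

We consider the weighted version of Multicut in Trees.

**Input:** A tree with $n$ nodes and positive edge weights, and a collection of node pairs.
**Task:** Compute the least weight of an edge set that meets the path between each pair.

Let $k$ bound the number of these paths through any node or edge.

**Theorem 14.** *For every fixed $\varepsilon>0$, Multicut in Trees has pure dynamic programs of length $O(3^kn^{1+\varepsilon})$ and memory $O(2^k(1+(\log n)/k))$.*

*Conversely, let $k\ge212$ and $n\ge2^{5k}$. There is an instance with at most $n$ nodes and at most $k$ paths through any node or edge such that, for every integer $7\le p\le(k-172)/2$, every pure dynamic program with memory at most $2^{k-p-184}(\log n)/k$ has length at least $n^{p/40}$.*

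**PROOF.** For the upper bound we use the reduction of [10, Theorem 9]. The elements are the paths. Each node and each edge gives the subset of paths passing through it. These $2n-1$ subsets are tree-like. Apply Theorem 11, substituting $\infty$ for the weights of the node subsets.

For the lower bound, put $\kappa=k-172$ and $h=\lfloor(\log n)/(5\kappa)\rfloor$, and write $G_h=(V,E)$. To each node $v$ of $T_h$, attach leaves $z_{v,A}$ and $\bar z_{v,A}$ for all $A\subseteq\delta(v)$, and leaves $y_{v,e}$ for all $e\in\delta(v)$. The pairs to be separated are

- $(z_{v,A},\bar z_{v,A})$ for all $v$ and $A$;
- $(\bar z_{v,A},\bar z_{v,A'})$ for $A\ne A'$;
- $(\bar z_{v,A},y_{v,e})$ for $e\in A$;
- $(y_{u,e},y_{v,e})$ for $e=uv\in E$.

By (2), the tree has at most $n$ nodes. At most $16+120+32+(\kappa+4)=k$ paths pass through any node or edge.

We name each pendant edge after its leaf. Give $z_{v,A}$ the label $(v,A)$ and the weight $5-|A|$. Give all $\bar z$- and $y$-edges one common weight exceeding the total weight of the $z$-edges. Make each edge of $T_h$ heavier than all pendant edges together, so that optimal solutions use only pendant edges.

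Such a solution contains at least one $y$-edge for each $e$, and spares at most one $\bar z$-edge at each $v$. Every orientation gives a solution meeting both bounds exactly: cut $z_{v,A_v}$, all $\bar z_{v,A}$ with $A\ne A_v$, and all $y_{v,e}$ with $e\in A_v$. Its $z$-edges weigh $5|V|-|E|$.

An optimal solution therefore also meets both bounds exactly. If it spares $\bar z_{v,A_v}$, it must contain $z_{v,A_v}$ and all $y_{v,e}$ with $e\in A_v$. So the sets $A_v$ are disjoint, and its $z$-edges weigh at least $5|V|-|E|$. Equality holds only if the sets $A_v$ partition $E$ and no other $z$-edge is cut. Hence the instance encodes $G_h$, and Proposition 7 applies as in Theorem 8. □

## 6 Conclusion

For large $k$ and sufficiently large instances, pure dynamic programs of fixed-parameter length need memory of order exactly $2^k(\log m)/k$ for TWSC, and the analogous bound holds for Multicut in Trees. The lower bound is asymptotic, and we have not tried to make its constants relevant to the parameter values reported in [10].

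Two questions remain. First, when the memory is a factor $Q<k$ below the threshold, our bounds on the exponent of $m$ are $\Omega(\log Q)$ and $O(\log k)$, and we do not know its true order. Second, the lower bound uses the restriction to min and $+$. Cook and Mertz [8] showed that cancellation lets the levels of a tree evaluation share their registers. It would be interesting to know whether such methods give $O(2^k)$ memory in fixed-parameter time for TWSC with large weights.
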